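\documentclass{amsart}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\oF}{\overline{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title[Error Bounds and Exceptional Directions]{Sharp Error Bounds and Exceptional Directions for Tail Asymptotics in Bivariate Scale Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X,Y)=(RU_1,RU_2)$, where the unbounded radius $R$ is in the Gumbel max-domain of attraction and is independent of $(U_1,U_2)$. Suppose that $U_1$ and $U_2$ are functionally dependent through a continuously differentiable curve with negative slope. For a fixed direction $a$, Hashorva (2012) derived an exact expansion of $\pk{X>x,Y>ax}$ whose polynomial factor has an exponent $\gamma\ge0$, the classical value being $\gamma=1$. We determine how far such expansions can hold in many directions at once. For $\gamma>1$, the smallest relative error attainable on a set of directions of dimension $s$ has exact order $2^{-1/s}$ as $s\downarrow0$. For $\gamma<1$, the error is bounded away from zero outside a countable set. We also characterise, by a metric condition on triples of points, the sets of directions on which exact expansions with exponents other than one can hold.
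\end{abstract}

\maketitle

\section{Introduction}
A bivariate scale mixture is a random vector $(X,Y)=(RU_1,RU_2)$ whose radius $R>0$ is independent of its angular part $(U_1,U_2)$. We suppose throughout that the distribution function $F$ of $R$ has an infinite upper endpoint and is in the Gumbel max-domain of attraction. Thus, with $\oF:=1-F$ and some positive function $w$,
\begin{equation}\label{gumbel}
\lim_{x\to\infty}\frac{\oF(x+u/w(x))}{\oF(x)}=e^{-u},\qquad u\in\R,
\end{equation}
and $v(x):=xw(x)\to\infty$. Our subject is the joint survivor probability
$$p_{a;x}:=\pk{X>x,Y>ax}$$
in the functional dependence model (Model B) of Hashorva (2012),
\begin{equation}\label{model}
(X,Y)=\bigl(RI_1W,\ \rho RI_1W+RI_2z^*(W)\bigr),\qquad \rho\in(-1,1).
\end{equation}
Here $R$, $W\in(0,1)$ and $(I_1,I_2)\in\{-1,1\}^2$ are independent, $z^*\ge0$ is measurable, and $\kappa:=\pk{I_1=I_2=1}>0$. Elliptical random vectors are a special case.

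Put $z(t):=\rho t+z^*(t)$. For a \emph{direction} $a>0$ let $a_\rho$ solve $z(1/a_\rho)=a/a_\rho$, and set $x_*:=a_\rho x$. Suppose that the mass given by $W$ to a certain shrinking interval around $1/a_\rho$ is regularly varying with index $\gamma\ge0$. Under local conditions on $z$, Proposition 2 of Hashorva (2012) then yields
\begin{equation}\label{exp}
p_{a;x}\sim L(1/v(x_*))\,\frac{\oF(x_*)}{v(x_*)^{\gamma}},\qquad x\to\infty,
\end{equation}
with $L$ slowly varying at $0$. A positive continuous density of $W$ gives $\gamma=1$, as in the elliptical case of Hashorva (2007). The other exponents are what \eqref{exp} adds to the classical formula, and in a single direction each of them can occur. However, one law of $W$ has to serve all directions. On which sets of directions can \eqref{exp} hold with $\gamma\ne1$? On larger sets, how small can its error be?

The later work known to us leaves these questions open. Foug\`eres and Soulier (2010) and Barbe and Seifert (2013) impose regular variation around a single angle. Engelke et al.\ (2019) assume a positive angular density when the angular part lies on a curve. D\c ebicki et al.\ (2018) allow any bounded scaling factor if $w$ is regularly varying, but conclude only membership in the Gumbel domain. Wadsworth and Tawn (2013) consider all rays together, and let the correction to the exponential decay depend freely on the ray.

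The closest results come from real analysis. By Marstrand (1964), if a Radon measure $\mu$ has a positive finite density $\lim_{r\downarrow 0}\mu(B(t,r))/r^\gamma$ on a set of positive $\mu$-measure, then $\gamma$ is an integer; see also Preiss (1987). This does not restrict sets of $\mu$-measure zero, and on the line the points with $\gamma>1$ always form such a set. Exceptional sets for symmetric derivatives, which correspond to $\gamma=1$, are studied in Belna et al.\ (1978) and Freiling (1990). From that theory we borrow the device of composing reflections about two points; see Thomson (1994).

We answer both questions when $z$ is continuously differentiable with negative derivative on the relevant range. For $\gamma>1$ the least relative error of \eqref{exp} on a set of directions of small dimension $s$ is of order $2^{-1/s}$. For $\gamma<1$ a fixed positive error is unavoidable outside a countable set. The sets on which \eqref{exp} can hold exactly with exponents other than one are the \emph{thin} sets defined in Section 3. This class depends neither on $F$ nor on $z$, and every exponent $\gamma>1$ can be realised on each of its members.

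The paper is arranged as follows. Section 2 contains the error bounds and Section 3 the description of the exceptional directions. Two applications follow in Section 4. The proofs are collected in Section 5.

\section{Lower Bounds for the Approximation Error}
From now on $F$, $\rho$, $z^*$ and the law of $(I_1,I_2)$ are fixed, and only the law of $W$ varies. We assume that there is a compact interval $V\subset(0,1)$ such that $z$ is continuously differentiable on $V$ and
\begin{equation}\label{ass}
z'<0\ \text{ and }\ z>\max(\rho,0)\ \text{ on }V,\qquad z(t)\le z(\max V)\ \text{ for }t>\max V.
\end{equation}
Then $t\mapsto z(t)/t$ is a diffeomorphism of $V$ onto an interval $\widetilde J$, and its inverse is $a\mapsto1/a_\rho$. We fix a non-degenerate compact interval $J$ of directions in the interior of $\widetilde J$. For $a\in J$ and $\gamma\ge0$ we measure the relative error of \eqref{exp} by
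$$\err_\gamma(a):=\inf_L\ \limsup_{x\to\infty}\Bigl|\ln\frac{p_{a;x}\,v(x_*)^\gamma}{L(1/v(x_*))\,\oF(x_*)}\Bigr|\in[0,\infty].$$
The infimum is over all positive functions $L$ slowly varying at $0$, so the best $L$ may be chosen separately in each direction.

\begin{prop}\label{P1}
Assume \eqref{gumbel}, \eqref{model} and \eqref{ass}, and let $\gamma>1$. There are positive constants $c,C,s_0$, depending only on $\gamma$, $z$ and $V$, such that the following holds.

(a) For every law of $W$ and every $s\in(0,1]$, the set
$$\{a\in J:\ \err_\gamma(a)<c\,2^{-1/s}\}$$
has packing dimension, and hence Hausdorff dimension, less than $s$.

(b) For every $s\in(0,s_0]$ there are a compact set $K\subset J$ of Hausdorff dimension $s$ and a law of $W$ with bounded density such that
$$\err_\gamma(a)\le C\,2^{-1/s},\qquad a\in K.$$
\end{prop}

Below the exponent one there is no such trade-off between error and dimension.

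\begin{prop}\label{P2}
Assume \eqref{gumbel}, \eqref{model} and \eqref{ass}.

(a) For every $\gamma_0\in[0,1)$ there is $\eta_0>0$, depending only on $\gamma_0$, $z$ and $V$, such that for every law of $W$ the set
$$\{a\in J:\ \err_\gamma(a)<\eta_0\ \text{ for some }\gamma\in[0,\gamma_0]\}$$
is at most countable.

(b) Given distinct $a_1,a_2,\ldots\in J$ and $\gamma_1,\gamma_2,\ldots\in[0,1)$, there is a law of $W$ for which \eqref{exp} holds at each $a_n$ with exponent $\gamma_n$ and constant $L$.
\end{prop}

{\bf Remarks:} (a) The laws constructed in this paper do not depend on $F$.

(b) Functional dependence is essential. Multiply $(U_1,U_2)$ by an independent $S\in(0,1)$ with $\pk{S>1-u}=u^\alpha$, $\alpha>0$. By Example 1 of Hashorva (2012), $\pk{RS>x}\sim\Gamma(\alpha+1)v(x)^{-\alpha}\oF(x)$, so $RS$ satisfies \eqref{gumbel} with the same $w$. If $W$ has a positive continuous density, then \eqref{exp} holds for the new vector with $\gamma=1+\alpha$ on all of $J$.

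\medskip
{\bf Example 1.} For $\rho=0$ and $z^*(t)=(1-t^p)^{1/p}$, $p>0$, we may take any compact interval $J\subset(0,1]$. For the elliptical curve $z^*(t)=\sqrt{(1-\rho^2)(1-t^2)}$ we may take any compact interval $J\subset(\max(\rho,0),1]$. These are the curves of Examples 4 and 5 in Hashorva (2012).

\medskip
{\bf Example 2.} The obstruction comes from the exponent and not from the factor $L$. Let $K\subset J$ be a self-similar Cantor set with two pieces and any dimension $s<1$. Let $L$ be slowly varying at $0$ and locally bounded on $(0,\infty)$. On the event $\{W\in V\}$, give $z(W)/W$ a density proportional to $L(\dist(\cdot,K))$. For $a\in K$, the points of $[a-r,a+r]$ within $\ve r$ of $K$ have Lebesgue measure $O(\ve^{1-s}r)$. By Potter's bounds the mass of $[a-c'r,a+c''r]$ is therefore asymptotic to a constant times $(c'+c'')rL(r)$, for any $c',c''>0$. Lemma \ref{L1} below and Karamata's Abelian theorem give \eqref{exp} at every $a\in K$, with $\gamma=1$ and a constant multiple of $L$.

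\section{Exceptional Directions}
We call a set $E\subset\R$ \emph{thin} if one can attach to each $a\in E$ a non-decreasing function $\omega_a:(0,\infty)\to[0,1]$ with $\omega_a(0+)=0$ so that the following holds. Among any three distinct points of $E$, with diameter $D$, there are two points $a\ne a'$ such that
\begin{equation}\label{thin}
|a-a'|\le\bigl(\omega_a(D)+\omega_{a'}(D)\bigr)D .
\end{equation}
No uniformity in $a$ is required.

\begin{prop}\label{P3}
Assume \eqref{gumbel}, \eqref{model} and \eqref{ass}. For an arbitrary set $E\subset J$ the following statements are equivalent.

(i) For some law of $W$, the expansion \eqref{exp} holds at every $a\in E$ with some exponent $\gamma_a\in[0,\infty)\setminus\{1\}$ and some slowly varying $L_a$.

(ii) For every $\gamma>1$ there are a constant $C>0$ and a law of $W$ with bounded density such that $p_{a;x}\sim C\,v(x_*)^{-\gamma}\oF(x_*)$ for every $a\in E$.

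(iii) $E$ is thin.
\end{prop}

Call a set \emph{$\ve$-sparse} if any three distinct points of it, with diameter $D$, include two at distance at most $\ve D$. We shall use the following facts.

\medskip
{\bf Remarks:} (a) The closure of an $\ve$-sparse set is $\ve$-sparse. Let $K$ be compact and $\ve$-sparse, with $\ve\le1/4$. Every point of $K$ lies within $\ve\diam K$ of $\min K$ or of $\max K$. By iteration $K$ is covered by $2^n$ intervals of length $\ve^n\diam K$. Its upper box dimension is thus at most $\ln2/\ln(1/\ve)$.

(b) For each $\ve>0$, a thin set is a countable union of bounded sets $A$ such that $\omega_a(D)\le\ve/2$ for all $a\in A$ and $D\le\diam A$. These sets are $\ve$-sparse.

(c) Suppose that $E$ is covered by closed sets $K_1,K_2,\ldots$ and that each $E\cap K_n$ is thin. Then $E$ is thin. Indeed, for $a\in E$ take the first $n$ with $a\in K_n$ and the corresponding $\omega_a$, and raise $\omega_a(D)$ to $1$ for $D\ge\dist(a,K_1\cup\dots\cup K_{n-1})$. Either the three points of a triple have the same first index, or a point with the largest first index has $\omega_a(D)=1$. In both cases \eqref{thin} holds. In particular all countable sets are thin.

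\medskip
{\bf Example 3.} Start from $J$, and at step $n$ replace every interval by its two end subintervals of relative length $\ve_n\le1/4$. Let $K$ be the limit set and $\ell_n$ the length of the intervals of level $n$. Then
$$K\ \text{is thin}\iff\ve_n\to0 .$$
To see this, take a triple contained in an interval of level $n$ but in none of level $n+1$. It has $D\ge\ell_n/2$, and two of its points are within $2\ve_{n+1}D$ of each other. If $\ve_n\to0$, we can therefore take $\omega_a(D)=\sup\{\ve_{n+1}:\ell_n\le2D\}$. Conversely, let $K$ be thin and $\ve>0$. By Remarks (a), (b) and Baire's theorem, the part of $K$ in some interval of the construction is $\ve$-sparse. Testing this on endpoints gives $\ve_n\le\ve$ for all large $n$.

\section{Two Applications}
\subsection{Size of the Exceptional Set}
By the remarks of Section 3, thin sets have packing dimension zero. Hausdorff measures give no finer description. Let $\Phi$ be a continuous increasing gauge function with $\Phi(0)=0$.

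Suppose first that $\Phi(r)/r^s\to\infty$ as $r\downarrow0$ for every $s>0$, and define $u_n$ for large $n$ by $\Phi(u_n)=2^{-n}$. Then $u_n^{1/n}\to0$. In Example 3 choose $\ve_n$ non-increasing, with $\ve_n=\sup_{k\ge n}u_k^{1/(2k)}$ for large $n$. Eventually $\ell_n\ge\ell_0\ve_n^n\ge u_n$, so $K$ has positive Hausdorff $\Phi$-measure by the mass distribution principle (Falconer (2014)). Yet $K$ is thin, so \eqref{exp} can hold on all of $K$ with any given $\gamma>1$.

Now let $\Phi$ be arbitrary. Take $\ve_n=1/4$ for even $n$, and for odd $n$ take $\ve_n$ so small that $2^n\Phi(\ell_n)\to0$ along these $n$. Then $K$ has $\Phi$-measure zero but is not thin. No law of $W$ gives exponents other than one at all points of this set.

\subsection{Weibull-Type Radii}
Let $\oF(x)=\exp(-x^\theta)$ with $\theta>0$, so that $v(x)=\theta x^\theta$. In the spirit of Wadsworth and Tawn (2013), one may model all directions together by
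$$p_{a;x}\sim L_a(x)\,x^{-\beta(a)}\exp\bigl(-(a_\rho x)^\theta\bigr),\qquad a\in J,$$
with $\beta(a)\ge0$ and $L_a$ slowly varying at infinity. Under \eqref{model} and \eqref{ass} the function $\beta$ is not a free parameter, whatever the law of $W$. By Propositions \ref{P2} and \ref{P3}, the set $\{\beta<\theta\}$ is countable and the set $\{\beta>\theta\}$ is thin. If $\beta$ is continuous, then $\beta\equiv\theta$.

\section{Proofs}
We use Potter's bounds and the uniform convergence theorem for regularly varying functions as in Bingham et al.\ (1987). For $b\in\widetilde J$ put
$$\phi(b):=\ln(b/b_\rho),\qquad\chi(b):=\ln b_\rho .$$
By \eqref{ass} both functions have positive continuous derivatives. Extend them to $\R$ with constant derivatives on either side of $\widetilde J$. Then $\phi'$ and $\chi'$ are uniformly continuous and take values in $[1/M,M]$ for some $M\ge1$. Define
$$N_a(b):=\max\bigl(\phi(a)-\phi(b),\ \chi(b)-\chi(a)\bigr).$$
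This function is $M$-Lipschitz in each variable, and $|a-b|/M\le N_a(b)\le M|a-b|$.

Let $\nu$ be the law of $z(W)/W$ restricted to the event $\{W\in V\}$, and set
$$m_a(r):=\nu\{N_a\le r\},\qquad\Lambda_a(\lambda):=\int e^{-\lambda N_a}\,d\nu .$$
If $\nu\neq0$, then
\begin{equation}\label{lip}
|\ln\Lambda_a(\lambda)-\ln\Lambda_{a'}(\lambda)|\le M\lambda|a-a'| .
\end{equation}
Every finite measure on $\widetilde J$, multiplied by a small constant, arises as $\nu$; the remaining mass of $W$ can be spread uniformly over $(\max V,1)$. If the measure has a bounded density, then so does $W$. In the constructions we therefore only specify $\nu$, up to a constant factor.

\begin{lem}\label{L1}
Let $a\in J$, and let $\psi$ be regularly varying at infinity with index $-\gamma\le0$. Then
\begin{equation}\label{red}
\limsup_{x\to\infty}\Bigl|\ln\frac{p_{a;x}}{\kappa\,\psi(v(x_*))\oF(x_*)}\Bigr|=\limsup_{\lambda\to\infty}\Bigl|\ln\frac{\Lambda_a(\lambda)}{\psi(\lambda)}\Bigr| .
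\end{equation}
For $\psi(\lambda)=C\,\Gamma(\gamma+1)\lambda^{-\gamma}$, both sides are at most $\limsup_{r\downarrow0}|\ln(m_a(r)/(Cr^\gamma))|$.
\end{lem}

\textsc{Proof.} Write $y=x_*$, $v=v(y)$ and $t=1/a_\rho$. By the von Mises representation (Resnick (1987), Section 1.1) we may replace $w$ by an equivalent continuous function for which $(1/w)'\to0$. Then $v$ takes all large values. Moreover, for every $k>0$,
$$\oF(y+u/w(y))\le C_k(1+u)^{-k}\,\oF(y),\qquad u\ge0,$$
for large $y$ (Davis and Resnick (1988), Proposition 1.1). Since \eqref{gumbel} holds locally uniformly, it follows that for every $k$
\begin{equation}\label{ker}
\sup_{u\ge0}\,(1+u)^k\Bigl|\frac{\oF(ye^{u/v})}{\oF(y)}-e^{-u}\Bigr|\to0,\qquad y\to\infty .
\end{equation}

The event $\{X>x,Y>ax\}$ requires $I_1=1$. If also $I_2=1$ and $W=1/b_\rho\in V$, it is the event $\{R>ye^{N_a(b)}\}$. In the remaining cases \eqref{ass} shows that it requires $R>c_ay$ for some $c_a>1$. Indeed, it requires $R>yt/\min V$ if $W<\min V$, and $R>yz(t)/z(\max V)$ if $W>\max V$. If $I_2=-1$, it requires $\rho>0$ and $R>yz(t)/\rho$. By \eqref{ker}, for every $k$,
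\begin{equation}\label{rep}
\frac{p_{a;x}}{\kappa\oF(y)}=\int\frac{\oF(ye^{N_a})}{\oF(y)}\,d\nu+o(v^{-k}),
\end{equation}
and the remainder is non-negative.

Suppose that one side of \eqref{red} is finite. Restricting the corresponding integral to $\{N_a\le1/v\}$ or $\{N_a\le 1/\lambda\}$ gives $m_a(1/\lambda)=O(\psi(\lambda))$. By Potter's bounds and $m_a\le1$, we get $m_a(u/\lambda)\le C'(1+u)^{\gamma+1}\psi(\lambda)$ for all $u>0$ and large $\lambda$. Hence
$$\int(1+\lambda N_a)^{-\gamma-2}\,d\nu=O(\psi(\lambda)).$$
Now \eqref{ker} and \eqref{rep} give $p_{a;x}/(\kappa\oF(y))=\Lambda_a(v)+o(\psi(v))$, which proves \eqref{red}. The last claim follows from $\Lambda_a(\lambda)=\int_0^\infty e^{-u}m_a(u/\lambda)\,du$. \QED

The lower bounds for $\gamma>1$ rest on the next lemma. It says that if the transforms at three nearby directions agree closely enough, then they decay like $1/\lambda$.

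\begin{lem}\label{L2}
For every $q\in(0,1/2)$ there are $\delta\in(0,1)$, depending only on $q$ and $M$, and $D_0>0$ with the following property. Let $\nu\ne0$, put $\beta:=12M/\delta^2$, and define
\begin{align*}
\Delta_a(\mu)&:=\bigl|\ln\Lambda_a(\mu)-2\ln\Lambda_a(\mu/\beta)+\ln\Lambda_a(\mu/\beta^2)\bigr|,\\
\omega_a(D)&:=\min\Bigl(1,\ 2\delta^{-3}\sup_{\mu\ge\delta/D}\Delta_a(\mu)\Bigr).
\end{align*}
Let $a_1<a_2<a_3$, $D:=a_3-a_1\le D_0$ and $\lambda:=\delta/D$. If $\Lambda_{a_2}(2\lambda)\le q\Lambda_{a_2}(\lambda)$, then \eqref{thin} holds for one of the pairs $(a_1,a_2)$, $(a_2,a_3)$.
\end{lem}

\textsc{Proof.} Put $f_i(\mu):=\ln\Lambda_{a_i}(\mu)-\ln\Lambda_{a_2}(\mu)$. We first show that
\begin{equation}\label{gap}
|f_i(\mu)|\ge\delta^3|a_i-a_2|/D\quad\text{for some }i\in\{1,3\},\ \mu\in\{\lambda,2\lambda\}.
\end{equation}
Suppose not. All $O$-constants below depend only on $M$. Adding constants to $\phi$ and $\chi$, we may assume $\phi(a_2)=\chi(a_2)=0$. Put $\tau:=\phi+\chi$, and write $\phi_i,\chi_i,\tau_i$ for the values at $a_i$. Considering $b<a$ and $b\ge a$ separately gives
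$$e^{\mu\phi(a)}\Lambda_a(\mu)=\int e^{-\mu\chi(b)}\min\bigl(e^{\mu\tau(a)},e^{\mu\tau(b)}\bigr)\,\nu(db).$$
Hence the difference quotients
$$S_i(\mu):=\frac{e^{\mu\phi_i}\Lambda_{a_i}(\mu)-\Lambda_{a_2}(\mu)}{e^{\mu\tau_i}-1},\qquad i=1,3,$$
satisfy $S_1(\mu)-S_3(\mu)=\int e^{-\mu\chi}T_\mu\,d\nu$. Here $T_\mu$ vanishes outside $(a_1,a_3)$, equals $1$ at $a_2$, and is affine in $e^{\mu\tau}$ on $[a_1,a_2]$ and on $[a_2,a_3]$. Let $T$ be the corresponding function that is affine in $\tau$. Since $\mu\chi$ and $\mu\tau$ are $O(\delta)$ on $[a_1,a_3]$,
\begin{equation}\label{tent}
S_1(\mu)-S_3(\mu)=(1+O(\delta))\int T\,d\nu,\qquad\mu\in\{\lambda,2\lambda\}.
\end{equation}

On the other hand, the failure of \eqref{gap} gives $f_i(\mu)/(\mu\tau_i)=O(\delta^2)$. By Taylor's formula,
$$\frac{S_i(\mu)}{\Lambda_{a_2}(\mu)}=\frac{e^{\mu\phi_i+f_i(\mu)}-1}{e^{\mu\tau_i}-1}=\frac{\phi_i}{\tau_i}\Bigl(1-\frac{\mu\chi_i}{2}\Bigr)+O(\delta^2).$$
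Let $\theta:=\phi'(a_2)/\tau'(a_2)\ge1/(2M^2)$. By uniform continuity we can choose $D_0$, depending on $\delta$, so that $|\phi_i/\tau_i-\theta|\le\delta^2$. As $\mu(\chi_3-\chi_1)\ge\delta/M$, we obtain
$$S_1(\mu)-S_3(\mu)=(1+O(\delta))\,\tfrac12\,\theta(\chi_3-\chi_1)\,\mu\Lambda_{a_2}(\mu).$$
The integral in \eqref{tent} does not depend on $\mu$. Therefore $2\Lambda_{a_2}(2\lambda)/\Lambda_{a_2}(\lambda)=1+O(\delta)$. For small $\delta$ this contradicts $q<1/2$, and \eqref{gap} is proved.

For $i$ and $\mu$ as in \eqref{gap}, we have by \eqref{lip} and $\mu\le2\delta/D$
\begin{align*}
|f_i(\mu)|&\le\Delta_{a_i}(\mu)+\Delta_{a_2}(\mu)+2|f_i(\mu/\beta)|+|f_i(\mu/\beta^2)|\\
&\le\Delta_{a_i}(\mu)+\Delta_{a_2}(\mu)+\tfrac12\delta^3|a_i-a_2|/D .
\end{align*}
Together with \eqref{gap} this gives \eqref{thin}. \QED

We turn to the constructions. Fix $\gamma>1$ and put $g(r):=\gamma r^{\gamma-1}$. We say that an absolutely continuous Radon measure $\nu$ on $\R$ is \emph{exact at $a$ up to $r_0$} if $\nu\{N_a\le r\}=r^\gamma$ for $0<r\le r_0$. It is \emph{exact at $a$} if this holds for all $r>0$.

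Let $h$ be the density of $\nu$. The parts of $\nu$ to the left and right of $a$ are mapped by $N_a$ to measures with densities $f_a^-$ and $f_a^+$, where
$$f_a^-(N_a(b))=h(b)/\phi'(b)\quad(b<a),\qquad f_a^+(N_a(b))=h(b)/\chi'(b)\quad(b>a).$$
Exactness at $a$ means $f_a^-+f_a^+=g$ almost everywhere. Exact measures exist, since we can take $f_a^\pm=g/2$. Every measure exact at $a$ satisfies
\begin{equation}\label{dens}
h(b)\le Mg(M|b-a|)\quad\text{almost everywhere.}
\end{equation}

\begin{lem}\label{L3}
There is $c_1\in(0,1/4]$, depending only on $\gamma$ and $M$, with the following property. Let $\ell:=a'-a>0$, let $\nu_0$ be exact at $a$, and let $\nu_1$ be exact at $a'$. Then some measure is exact at both points, agrees with $\nu_0$ on $(a-c_1\ell,a+c_1\ell)$, and agrees with $\nu_1$ on $(a'-c_1\ell,a'+c_1\ell)$.
\end{lem}

\textsc{Proof.} As $\gamma>1$, there is $c_2\in(0,1/4]$ with $M^2g(Mc_2)\le g(1/(2M))$. Define the new measure to be $\nu_0$ on $(a,a+c_2\ell)$, to be $\nu_1$ on $(a'-c_2\ell,a')$, and to be zero between these intervals. With $A:=\phi(a')-\phi(a)$ and $B:=\chi(a')-\chi(a)$, this determines $f_a^+$ on $(0,B)$ and $f_{a'}^-$ on $(0,A)$.

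Both functions are at most $g$. For $f_a^+$ this is clear on the part coming from $\nu_0$. For $b\in(a'-c_2\ell,a')$, \eqref{dens} gives
$$f_a^+(N_a(b))\le M^2g(Mc_2\ell)\le g(\ell/(2M))\le g(N_a(b)).$$
The argument for $f_{a'}^-$ is symmetric.

Now extend the measure to $\R$ by the rules
\begin{align*}
f_{a'}^-(r+A)&=f_a^-(r):=g(r)-f_a^+(r),\\
f_a^+(r+B)&=f_{a'}^+(r):=g(r)-f_{a'}^-(r).
\end{align*}
The first equality in each line holds for every measure, since its two sides describe the same point of the line. Suppose that $f_a^+$ and $f_{a'}^-$ are known on $(0,r_0)$ and lie between $0$ and $g$ there. The rules then extend them to $(0,r_0+\min(A,B))$, and the same bounds hold because $g$ is increasing. By induction we obtain a non-negative measure that is exact at $a$ and $a'$.

For $r<c_2\ell/M$ the function $f_a^+$ is that of $\nu_0$, and hence so is $f_a^-$. The same applies at $a'$. The claim follows with $c_1:=c_2/M^2$. \QED

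Put $\ve_0:=c_1/(16M^2)$, and let $K$ be a non-empty compact $\ve_0$-sparse set. We define its \emph{clusters} recursively, starting from $K$. A cluster $Q$ of diameter $D_Q>0$ has two \emph{children}, namely its points within $\ve_0D_Q$ of $\min Q$ and its points within $\ve_0D_Q$ of $\max Q$. The children partition $Q$ and are at distance at least $D_Q/2$ from each other. All clusters are compact and relatively open in $K$.

In each cluster with $D_Q>0$ call one child \emph{major} and the other \emph{minor}. Starting from $Q$ and always passing to the major child, we arrive, possibly in the limit, at a point $a_Q\in Q$. For $a\in K$ let $K=Q_0\supset Q_1\supset\cdots$ be the chain of clusters containing $a$, and write $D_n:=D_{Q_n}$.

\begin{lem}\label{L4}
For every choice of the major children there is a measure $\nu$, exact at $a_K$, such that for every $a\in K$
\begin{equation}\label{main}
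\limsup_{r\downarrow0}\Bigl|\ln\frac{\nu\{N_a\le r\}}{r^\gamma}\Bigr|\le C_1\limsup_{n\to\infty}\frac{|a-a_{Q_{n+1}}|}{D_n}.
\end{equation}
Here $C_1$ depends only on $\gamma$ and $M$, and the right side is read as $0$ if the chain of $a$ is finite.
\end{lem}

\textsc{Proof.} Put $c_3:=c_1/(4M)$. We first find $\nu$, exact at $a_K$, with the following property.

\smallskip
$(*)$ If $Q$ is a child of $P$, then $\nu$ is exact up to $c_3D_P$ at $a_Q$, and also at $a_{Q'}$ for each child $Q'$ of $Q$.
\smallskip

Fix a depth $k$. If $Q$ has generation $k$, or is a singleton of an earlier generation, let $\nu_Q$ be any measure exact at $a_Q$. For the other clusters $Q$ of generation less than $k$, working upwards, obtain $\nu_Q$ from the measures of the two children $Q',Q''$ by Lemma \ref{L3}. It is exact at $a_{Q'}$ and $a_{Q''}$, one of which is $a_Q$.

If $Q$ is a child of $P$, then $\nu_P=\nu_Q$ on
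$$U_Q:=(a_Q-c_1D_P/2,\ a_Q+c_1D_P/2).$$
Since $D_Q\le\ve_0D_P$, we have $U_{Q'}\subset U_Q$ for each child $Q'$ of $Q$. By induction $\nu_K=\nu_Q$ on $U_Q$. Moreover $\{N_a\le c_3D_P\}\subset U_Q$ for all $a\in Q$. Thus $\nu_K$ satisfies $(*)$ for all $Q$ of generation less than $k$. By \eqref{dens} the densities of these measures are locally bounded, uniformly in $k$. Along a subsequence they converge weakly in $L^2_{\rm loc}$, so the masses of all bounded intervals converge. The limit is exact at $a_K$ and satisfies $(*)$.

If the chain of $a$ is finite, then $\{a\}$ is a cluster and $\nu$ is exact at $a$ up to some positive radius. Otherwise let $n\ge1$ and $c_3D_n/2<r\le c_3D_{n-1}/2$, and put $d:=|a-a_{Q_{n+1}}|$. Then $Md\le M\ve_0D_n=c_3D_n/4\le r/2$. By $(*)$, $\nu$ is exact at $a_{Q_{n+1}}$ up to $c_3D_{n-1}\ge r+Md$. Hence
$$(r-Md)^\gamma\le\nu\{N_a\le r\}\le(r+Md)^\gamma .$$
This gives \eqref{main} with $C_1:=4\gamma M/c_3$. \QED

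\textsc{Proof of Proposition} \ref{P1}. (a) Apply Lemma \ref{L2} with $q:=2^{-(\gamma+1)/2}$, and put
$$c:=\min\bigl((\gamma-1)(\ln2)/4,\ \delta^3/32\bigr),\qquad\eta:=c\,2^{-1/s},\qquad\ve:=16\eta/\delta^3 .$$
Then $\ve\le2^{-1/s}/2\le1/4$. If $\err_\gamma(a)<\eta$, then by Lemma \ref{L1} we have $\limsup|\ln(\Lambda_a/\psi)|<\eta$ for some $\psi$ regularly varying with index $-\gamma$. Consequently
$$\limsup_{\lambda\to\infty}\frac{\Lambda_a(2\lambda)}{\Lambda_a(\lambda)}<2^{-\gamma}e^{2\eta}\le q,\qquad\omega_a(0+)<8\eta/\delta^3=\ve/2 .$$
So for some integer $n$ we have $\omega_a(1/n)\le\ve/2$ and $\Lambda_a(2\lambda)\le q\Lambda_a(\lambda)$ for all $\lambda\ge\delta n$. Group the directions according to $n$, and cut each group into finitely many sets of diameter at most $\min(1/n,D_0)$. By Lemma \ref{L2} these sets are $\ve$-sparse. By Remark (a) of Section 3, their union has packing dimension at most $\ln2/\ln(1/\ve)<s$.

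(b) Choose $s_0$ with $2^{-1/s_0}=\ve_0/2$. Let $K$ be the set of Example 3 with all ratios equal to $2^{-1/s}$. It has Hausdorff dimension $s$ and is $\ve_0$-sparse. For any choice of major children, $|a-a_{Q_{n+1}}|\le D_{n+1}=2^{-1/s}D_n$. Restrict the measure of Lemma \ref{L4} to $\widetilde J$. Its density is bounded by \eqref{dens}, and Lemma \ref{L1} gives $\err_\gamma(a)\le C_12^{-1/s}$ for $a\in K$. \QED

\textsc{Proof of Proposition} \ref{P2}. (a) We choose an integer $n\ge(9M^2/2)^2$ and then $\eta_0\le1/10$ at the end of the proof. For each $a$ in the set in question, Lemma \ref{L1} gives $\gamma_a\le\gamma_0$ and $\lambda_a$ such that
\begin{equation}\label{rv}
\Bigl|\ln\frac{\Lambda_a(\theta\lambda)}{\Lambda_a(\lambda)}+\gamma_a\ln\theta\Bigr|\le3\eta_0,\qquad1\le\theta\le2n,\quad\lambda\ge\lambda_a .
\end{equation}
If the set is uncountable, it contains points $a\ne a'$ with $\lambda:=\ln2/N_{a'}(a)\ge\max(\lambda_a,\lambda_{a'})$. Put
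$$f(u):=\bigl(4e^{-u}(1-e^{-u})\bigr)^n=\sum_{j=n}^{2n}\alpha_je^{-ju},\qquad I:=\int f(\lambda N_{a'})\,d\nu ,$$
and note that $\sum_j|\alpha_j|=8^n$.

The sum $\sum_j\alpha_jj^{-\gamma}$ vanishes for $\gamma=0$. For $0<\gamma<1$, the substitution $p=e^{-u}$ and the bound $u^{\gamma-1}\le1/(1-p)$ give
$$\sum_j\alpha_jj^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty f(u)u^{\gamma-1}du\le4\int_0^1(4p(1-p))^{n-1}dp\le C_2n^{-1/2},$$
with $C_2$ an absolute constant. By \eqref{rv} at $a'$,
\begin{equation}\label{up}
I\le\bigl(C_2n^{-1/2}+8^n(e^{3\eta_0}-1)\bigr)\Lambda_{a'}(\lambda).
\end{equation}

Next, $f(u)=(1-(1-2e^{-u})^2)^n\ge1/2$ for $|u-\ln2|\le1/(3\sqrt n)$. Also $|\lambda N_{a'}(b)-\ln2|\le M^2\lambda N_a(b)$. With $\lambda':=9M^2\sqrt n\,\lambda$, it follows that $f(\lambda N_{a'})\ge1/2$ on $\{\lambda'N_a\le3\}$. Using $\boldsymbol 1_{\{u\le3\}}\ge e^{-2u}-e^{-3-u}$, then \eqref{rv} at $a$, and finally \eqref{lip}, we obtain
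$$2I\ge\Lambda_a(2\lambda')-e^{-3}\Lambda_a(\lambda')\ge\tfrac14\Lambda_a(\lambda')\ge c_4\,n^{-\gamma_0/2}\Lambda_{a'}(\lambda),$$
where $c_4>0$ depends only on $M$. Since $\gamma_0<1$, this contradicts \eqref{up} if we first take $n$ large and then $\eta_0$ small.

(b) Let $\nu_n$ be the measure on $[a_n,\infty)$ with $\nu_n\{N_{a_n}\le r\}=\min(r,r_n)^{\gamma_n}$ for $r>0$; for $\gamma_n=0$ it is a unit atom. Take $r_n\le1$ so small that its support lies in $\widetilde J$, at distance at least $d_n\in(0,1/2]$ from $a_1,\dots,a_{n-1}$. Put $\nu:=\sum_n2^{-n}d_n\nu_n$.

The measures $\nu_j$ with $j<n$ have bounded densities near $a_n$. Those with $j>n$ charge $\{N_{a_n}\le r\}$ only if $d_j\le Mr$. Hence
$$m_{a_n}(r)=2^{-n}d_nr^{\gamma_n}+O(r),\qquad r\downarrow0,$$
and Lemma \ref{L1} completes the proof. \QED

\textsc{Proof of Proposition} \ref{P3}. It is clear that (ii) implies (i).

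\emph{(i) implies (iii).} By Lemma \ref{L1}, $\Lambda_a$ is regularly varying with index $-\gamma_a$ for every $a\in E$. The points with $\gamma_a<1$ form a countable set by Proposition \ref{P2}, and we cover them by singletons. Every other point of $E$ belongs to one of the closed sets
$$\{a\in J:\ \Lambda_a(2\lambda)\le2^{-1-1/k}\Lambda_a(\lambda)\ \text{ for all }\lambda\ge n\},\qquad k,n\ge1 .$$
Apply Lemma \ref{L2} with $q=2^{-1-1/k}$, and cut this set into finitely many closed pieces of diameter at most $\min(D_0,\delta/n)$. Regular variation gives $\omega_a(0+)=0$ for every $a\in E$. By the lemma, the intersection of $E$ with each piece is thin. Remark (c) of Section 3 now shows that $E$ is thin.

\emph{(iii) implies (ii).} Fix $\gamma>1$. Write $E$ as a countable union of non-empty sets $A$ as in Remark (b) of Section 3, with $\ve=\ve_0$. Consider one of them and its closure $K$, which is $\ve_0$-sparse. We first construct a measure with
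\begin{equation}\label{one}
\nu\{N_a\le r\}\sim r^\gamma,\quad r\downarrow0,\qquad\text{for all }a\in E\cap K .
\end{equation}

Let $Q$ be a child of $P$, and let $Q$ have children $Q',Q''$. As $A$ is dense in $K$, we can pick $b\in A\cap(P\setminus Q)$. Take any $a'\in E\cap Q'$ and $a''\in E\cap Q''$. The triple $a',a'',b$ has diameter at most $D_P$. We claim that
\begin{equation}\label{pair}
\omega_{a'}(D_P)+\omega_{a''}(D_P)\ge D_Q/(2D_P).
\end{equation}
If \eqref{thin} holds for the pair $a',a''$, this follows from $|a'-a''|\ge D_Q/2$. Otherwise \eqref{thin} holds for a pair containing $b$. That pair is at distance at least $D_P/2$, and $\omega_b(D_P)\le\ve_0/2$. The left side of \eqref{pair} is then at least $1/4$, which is more than enough.

By \eqref{pair}, at least one child of $Q$ has the property that
\begin{equation}\label{minor}
D_Q\le4\,\omega_a(D_P)\,D_P\quad\text{for all its points }a\in E .
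\end{equation}
Declare such a child minor and the other one major. For $Q=K$ make any choice.

Let $a\in E\cap K$ have an infinite chain, and suppose that $a\ne a_{Q_{n+1}}$. There is a first $j\ge n+1$ for which $Q_{j+1}$ is the minor child of $Q_j$. Both $a$ and $a_{Q_{n+1}}$ lie in $Q_j$, so by \eqref{minor}
$$|a-a_{Q_{n+1}}|\le D_j\le4\,\omega_a(D_{j-1})D_{j-1}\le4\,\omega_a(D_n)D_n .$$
The right side of \eqref{main} therefore vanishes, and Lemma \ref{L4} gives \eqref{one}.

It remains to combine the countably many closures $K$. Enumerate them. The part of each one not covered by its predecessors is relatively open in it, and so is a countable disjoint union of its clusters. After relabelling, $E$ is covered by pairwise disjoint compact sets $K_n\subset J$ of Lebesgue measure zero. For each $n$ we have a measure $\nu_n$ satisfying \eqref{one} on $E\cap K_n$. By \eqref{dens} their densities $h_n$ are bounded on $\widetilde J$ by a common constant $C_3$.

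Put $d_n:=\min(1,\dist(K_n,K_1\cup\dots\cup K_{n-1}))>0$. Choose an open set $O_n$ with $K_n\subset O_n\subset\widetilde J$ that lies within $d_n/2$ of $K_n$ and has Lebesgue measure at most $2^{-n}d_n^\gamma$. Almost every $b$ belongs to only finitely many $O_n$. Set $h(b):=h_n(b)$ for the largest such $n$, and $h(b):=0$ if there is none. Let $\nu$ have the bounded density $h$.

Fix $a\in E\cap K_n$. For small $r$ the interval $\{N_a\le r\}$ lies in $O_n$. On this interval $h$ differs from $h_n$ only on the sets $O_j$ with $j>n$, and $O_j$ meets it only if $d_j\le2Mr$. Consequently
$$\bigl|\nu\{N_a\le r\}-\nu_n\{N_a\le r\}\bigr|\le C_3(2Mr)^\gamma\sum_{j>n:\ d_j\le2Mr}2^{-j}=o(r^\gamma).$$
Thus $\nu\{N_a\le r\}\sim r^\gamma$ for every $a\in E$, and (ii) follows from Lemma \ref{L1}. \QED

\end{document}
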